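# The Price of Unknown Symmetric Unimodal Noise in a Bandwidth-Constrained Sensor Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a bounded position parameter by sensors that each observe it once, in i.i.d. symmetric unimodal noise, and broadcast $b$ bits in turn. We determine how many more sensors are needed when the noise density is unknown. Suppose that $M$ sensors reach a given accuracy with $b$-bit quantizers designed for the true density, and that this density is a mixture of $k$ symmetric log-concave densities ($k=\infty$ allows every symmetric unimodal density). Without knowledge of the density, the number of sensors needed in the worst case is**

$$M\cdot\min\left\{\sqrt k+k\,2^{-b/2},\ \ M^{1/5}+(M2^{-b})^{1/3}\right\},$$

**up to a constant factor in the accuracy and factors polylogarithmic in $M$, $2^b$ and the inverse accuracy. The upper bound is attained by an adaptive quantization scheme that knows neither the density nor $k$. The lower bound covers all sequential schemes. We also identify, to the same precision, the number of sensors needed for each known symmetric unimodal density.**

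***Index Terms*—Wireless sensor network, adaptive quantization, non-parametric estimation, minimax lower bound.**

## I. Introduction

A sensor with little bandwidth must decide which feature of its observation to report, and the best choice depends on the noise. For Gaussian noise, a one-bit sensor should compare its observation with the current estimate. For uniform noise it should examine an edge of the support. When the noise is unknown, the network has to learn where to look from the same few bits that it uses for estimation.

Distribution-free one-bit estimators were given in [1], [2], and optimal worst-case rates over moment classes in [3]. For unknown symmetric noise, Wang, Li and Fang [4] averaged the thresholds of the adaptive quantization (AQ) scheme of [5]. Kipnis and Duchi [6] proved that such averaging, with decreasing stepsizes, is asymptotically optimal for a subclass of symmetric log-concave densities that excludes the uniform. Kumar and Vatedka [7] treated a known shape with unknown scale. For other symmetric unimodal densities, a threshold at the parameter can be a poor choice [8].

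With unquantized data, an unknown symmetric density of finite Fisher information costs nothing asymptotically [9]. At finite sample sizes it costs a constant factor if it is log-concave [10]. The closest earlier work is that of Compton and Valiant [11]. They showed that, for unquantized data, a mixture of $k$ symmetric log-concave densities costs at most a factor $k$ up to logarithms, and that a general symmetric unimodal density can cost a polynomial factor. These results do not say how the cost depends on bandwidth.

In this paper we find that dependence, up to logarithms, for symmetric unimodal noise and a bounded parameter. Our benchmark is the best network that knows the density and has the *same* number of bits per sensor. With one bit, the worst-case price is $\min\{k,M^{1/3}\}$. It falls with further bits until it reaches $\min\{\sqrt k,M^{1/5}\}$. The proof uses a search that concentrates the quantizers on steep parts of the density, and a bound on how fast any quantized network can locate many jumps.

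We borrow several tools. Square-root comparison of mirrored sets, piecewise approximation of log-concave mixtures, and random step densities appear in [11]. Quantization by likelihood-ratio level sets follows [12], [13]. Bounding information one message at a time follows [14], [15].

Section II sets up the problem and solves the known-noise case. Section III describes and analyzes the estimator. Section IV gives the lower bound and examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Sensor $n$ observes

$$x_n=\theta+w_n,\qquad n=1,\dots,N,\qquad |\theta|\le1,$$

where the $w_n$ are i.i.d. with density $f$. Let $\mathcal F_\infty$ be the set of even densities that are nonincreasing on $(0,\infty)$. No smoothness, scale or moment condition is imposed. For finite $k$, let $\mathcal F_k\subset\mathcal F_\infty$ consist of the mixtures of at most $k$ even log-concave densities.

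Put $q=2^b$, where $b\ge1$ is an integer. In a *$b$-bit scheme*, sensor $n$ broadcasts $Q_n(x_n)\in\{1,\dots,q\}$. The measurable map $Q_n$ may depend on earlier messages and on a public random seed. The seed and the messages form the *transcript*, from which a fusion center computes $\hat\theta$. The scheme is *$\varepsilon$-accurate at $f$* if $P\{|\hat\theta-\theta|\le\varepsilon\}\ge3/4$ for all $|\theta|\le1$.

The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. We use the standard inequalities $\mathrm{TV}^2\le H^2\le \mathrm{KL}\le\chi^2$ and $2\,\mathrm{TV}^2\le\mathrm{KL}$, and the subadditivity of $H^2$ over products. Let

$$h(g,\Delta)=H^2\big(g,g(\cdot+\Delta)\big).$$

For $g\in\mathcal F_\infty$ this is nondecreasing in $\Delta\ge0$, since $\sqrt g$ is an integral of indicators of centered intervals.

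Let $f_\Delta$ be $f$ with its values on $[-v,v]$ replaced by their average, where $v=\Delta/(2q)$. Define

$$\Gamma(f,\Delta)=h(f_\Delta,\Delta),\qquad M_f(\varepsilon)=\sup_{\varepsilon\le\Delta\le2}\frac1{\Gamma(f,\Delta)}. \tag{1}$$

Both quantities depend on $b$. Fix a failure probability $\delta\in(0,1/4]$ and a finest resolution $\varepsilon_0\in(0,1]$, and put

$$L=\ln\frac{2Nq}{\delta\varepsilon_0}.$$

Our first result shows that $M_f$ is the known-noise benchmark.

**Theorem 1:** Let $f\in\mathcal F_\infty$ and $\varepsilon_0\le\varepsilon\le1$.

(i) Every $b$-bit scheme that is $\varepsilon/4$-accurate at $f$ has $N\ge cM_f(\varepsilon)$.

(ii) If $N\ge CL^5M_f(\varepsilon)$, some $b$-bit scheme designed for $f$ has $P\{|\hat\theta-\theta|>\varepsilon\}\le\delta$ for all $|\theta|\le1$.

*Proof:* See Appendix B. ■

The price of not knowing $f$ will be

$$\Pi(M,k,q)=\min\left\{\sqrt k+\frac k{\sqrt q},\ \ M^{1/5}+\Big(\frac Mq\Big)^{1/3}\right\}. \tag{2}$$

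## III. Proposed Non-Parametric Estimator

As in AQ, the network keeps a threshold $\tau$ and moves it toward $\theta$. It works in stages. A stage has a stepsize $\Delta$ and uses many sensors to choose one move. Set

$$m=\lfloor c_0N/L^4\rfloor,\qquad J=\lceil\log_2m\rceil,\qquad \gamma=\frac1{256\sqrt{m(J+1)}},$$

where $c_0$ is a small absolute constant. The sample-size conditions in our upper bounds ensure $m\ge2$.

### A. Measurements and Gates

To *measure* a list of disjoint sets with precision $a$, split it into groups of at most $q-1$ sets. For each group, poll $\lceil L/a^2\rceil$ new sensors. Each reports which set of the group, if any, contains its observation.

A measurement is *accurate* if the frequency $\hat p$ and the probability $p$ satisfy $|\sqrt{\hat p}-\sqrt p|\le a$. By the Chernoff bound and $\mathrm{KL}\ge H^2$, this fails with conditional probability at most $2e^{-L}$. At most $Nq$ sets are measured, so all measurements are accurate with probability at least $1-\delta$.

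A *gate* is a set $S\subset[0,\infty)$. To test it, measure $\tau+S$ and $\tau-S$ with precision $\gamma$. The gate *fires* if the square roots of the two frequencies differ by more than $2\gamma$. It then points to the side with the larger frequency.

With $d=|\theta-\tau|$, the copies of $S$ on the side of $\theta$ and on the other side have probabilities

$$P^+(S)=\int_Sf(t-d)\,dt\ \ge\ P^-(S)=\int_Sf(t+d)\,dt.$$

Hence, when measurements are accurate, a gate that fires points toward $\theta$. A tested gate that does not fire satisfies

$$G(S):=\sqrt{P^+(S)}-\sqrt{P^-(S)}\le4\gamma. \tag{3}$$

### B. Search for Gates

For $0\le j\le J$, let

$$\ell_j=2^j\Delta,\qquad r_j=\min\{2^j,\sqrt q\},\qquad \eta_j=(m\Delta r_j)^{-1/2},\qquad B_j=2^jr_j.$$

These choices give

$$B_j\Delta^2\eta_j^2/\ell_j=1/m. \tag{4}$$

The *cells* of level $j$ are the intervals $[i\ell_j,(i+1)\ell_j)$. The search starts at $j=J$.

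Step 1. Activate the cells with $i=2,3$. If $j<J$, also activate both halves of every steep cell of level $j+1$.

Step 2. For each active cell, let $I^-$ and $I^+$ be its left and right neighbors. Measure the list of sets $\tau+I^-$, and then the list of sets $\tau+I^+$, with precision $\eta_j\sqrt{\ell_j}$. Call the cell *steep* if
$$\sqrt{\hat p(\tau+I^-)}-\sqrt{\hat p(\tau+I^+)}>3\eta_j\sqrt{\ell_j}.$$

Step 3. If fewer than $B_j$ cells are steep, return to Step 1 with $j-1$, or stop if $j=0$. Otherwise declare an *overflow* and go to Step 4.

Step 4. From left to right, keep the 1st, 6th, 11th, … steep cells. Enlarge each kept cell $[x,x+\ell_j)$ to $[x-2\ell_j,x+3\ell_j)$. Split these disjoint intervals into $J+1$ consecutive runs whose sizes differ by at most one, or into singletons if there are fewer than $J+1$. The union of each run is a *learned gate*. Stop.

After the search, the stage tests:

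- the learned gates, if any;
- the gates $[0,\infty)$ and $[0,5\Delta)$;
- the gates $[i\ell,(i+1)\ell)\subset[0,\Delta)$, for each $\ell\in\{\Delta/4,\Delta/8,\dots,\Delta/(2q)\}$.

It returns the direction $\sigma=\pm1$ of the first gate that fires, or $\sigma=0$ if none does.

We now count sensors. Since $B_{j+1}\le4B_j$, level $j$ has at most $10B_j$ active cells. Its cost is therefore

$$\lesssim(1+B_j/q)\,Lm\,r_j2^{-j}\le2Lm.$$

The last type of gate needs $O(1)$ groups for each $\ell$. All gates together thus need $O(b+J)$ groups of $O(LmJ)$ sensors. A stage uses $O(mL^3)$ sensors, whatever the observations are.

### C. Threshold Analysis

Many steep cells form a useful gate. Few steep cells can all be refined within the budget. The next result shows that if no gate fires, the noise carries little information at the current scale.

**Proposition 1:** Let $f\in\mathcal F_k$, $1\le k\le\infty$, and $\Delta/4<|\theta-\tau|\le\Delta/2$. If all measurements of the stage are accurate and no gate fires, then

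$$\Gamma(f,\Delta)\le\frac{CL}m\min\left\{\sqrt k+\frac k{\sqrt q},\ \ m^{1/6}+\Big(\frac mq\Big)^{1/4}\right\}. \tag{5}$$

*Proof:* See Appendix A. ■

### D. AQ-Based Non-Parametric Estimator

Start from $\tau=0$ and $\Delta=2$. While $\Delta\ge\varepsilon_0$, run a stage and update

$$\tau\leftarrow\tau+\sigma\Delta/4,\qquad\Delta\leftarrow\Delta/2.$$

The estimate $\hat\theta$ is the final threshold. There are $O(L)$ stages, so at most $N$ sensors are used if $c_0$ is small enough. The scheme depends only on $N,b,\delta,\varepsilon_0$.

**Theorem 2:** Let $f\in\mathcal F_k$, $1\le k\le\infty$, $\varepsilon_0\le\varepsilon\le1$ and $M\ge\max\{1,M_f(\varepsilon)\}$. If

$$N\ge CL^6\,M\,\Pi(M,k,q),$$

then $P\{|\hat\theta-\theta|>\varepsilon\}\le\delta$ for all $|\theta|\le1$. The same holds if $M$ is instead the number of sensors of any $b$-bit scheme that is $\varepsilon/4$-accurate at $f$.

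*Proof:* We have $m\ge C'L^2M\Pi$, with $C'$ as large as we wish. If the first term in (2) is the minimum, the right side of (5) is below $1/M$. Otherwise

$$m\ge C'L^2\max\{M^{6/5},M^{4/3}q^{-1/3}\},$$

and the right side of (5) is at most $CL(m^{-5/6}+m^{-3/4}q^{-1/4})<1/M$.

Suppose all measurements are accurate. Consider a stage with $\Delta\ge\varepsilon$ that starts with $|\theta-\tau|\le\Delta/2$, as the first stage does. If a gate fires, the move is toward $\theta$ and the new error is at most $\Delta/4$. If none fires, Proposition 1 and $\Gamma(f,\Delta)\ge1/M$ show that the error was already at most $\Delta/4$.

By induction, the error is at most $\Delta/2$ when $\Delta$ first falls below $\varepsilon$. Later moves total at most $\Delta/2$. This proves the first claim. The second follows from Theorem 1(i) after enlarging $C$. ■

## IV. Lower Bound and Examples

For $t=(t_1,\dots,t_K)\in[1,2]^K$, define the staircase density

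$$f^t(x)=\frac12\varphi(x)+\sum_{j=1}^K\frac{\mathbf 1\{|x|\le t_j\}}{4Kt_j}\ \in\mathcal F_{K+1}, \tag{6}$$

where $\varphi$ is the standard normal density. A network that knows $t$ can watch all the jumps with one bit. Other networks must first find them.

**Proposition 2:** Let $K\ge1$ and $0<\Delta\le K^{-3/2}/4$. There is a finite set of densities of the form (6) such that every $b$-bit scheme that is $\Delta/3$-accurate at all of them has

$$N\ge c\min\left\{\frac1{\Delta^2},\ \ \frac K\Delta\Big(\sqrt K+\frac K{\sqrt q\,\ln(eK)}\Big)\right\}.$$

For $b=1$ the logarithm can be omitted, and the bound holds even if the fusion center is told $f$ after the last message.

*Proof:* See Appendix C. ■

**Theorem 3:** Let $A\ge1$, $M\ge12A$, $2\le k\le\infty$ and $b\ge1$. There are $\varepsilon\in[1/M,1]$ and a finite set $\mathcal G\subset\mathcal F_k$ with the following properties.

(i) Every $f\in\mathcal G$ has $M_f(\varepsilon)\le CM$, for every number of bits. In particular, a one-bit scheme designed for $f$ is $\varepsilon$-accurate with $CM\ln^5M$ sensors.

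(ii) Every $b$-bit scheme that is $A\varepsilon$-accurate at all $f\in\mathcal G$ has
$$N\ge c_A\,M\,\Pi(M,k,q)/\ln M,$$
where $c_A>0$ depends only on $A$. For $b=1$ the logarithm can be omitted.

*Proof:* Put

$$\kappa=\min\{k,M^{2/5},(M\sqrt q)^{1/3}\},\qquad K=\max\{1,\lfloor\kappa/(12A)\rfloor\},\qquad\varepsilon=K/M.$$

Then $K+1\le k$, $\kappa/(24A)\le K\le\kappa$ and $3A\varepsilon\le K^{-3/2}/4$. Take $\mathcal G$ from Proposition 2 with $\Delta=3A\varepsilon$.

For (i), let $0<s\le2$ and let $\nu(x)$ count the $t_j$ in $[x,x+s)$. Since $f^t\le1$, for $x\ge1/2$ we have

$$\big(\sqrt{f^t(x)}-\sqrt{f^t(x+s)}\big)^2\ge\nu(x)/(256K^2).$$

Also $\int_{1/2}^\infty\nu\ge Ks/4$, and the averaging in (1) does not affect $x>1/2$. Hence $\Gamma(f^t,s)\ge s/(1024K)$, so $M_{f^t}(\varepsilon)\le1024M$. Now apply Theorem 1(ii) with $\varepsilon_0=1/M$ and $\delta=1/4$.

For (ii), we have $K/\Delta=M/(3A)$, and $K\le\kappa$ gives

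$$\Delta^{-2}\ge M\max\{\sqrt K,K/\sqrt q\}/(9A^2).$$

It remains to check that $\sqrt\kappa+\kappa/\sqrt q\ge\Pi/2$. This is clear if $\kappa=k$. If $\kappa=M^{2/5}$, then $q\ge M^{2/5}$ and $\sqrt\kappa=M^{1/5}\ge(M/q)^{1/3}$. Otherwise $q\le M^{2/5}$ and $\kappa/\sqrt q=(M/q)^{1/3}\ge M^{1/5}$. ■

Theorems 2 and 3 give the following worst-case sensor counts, up to logarithms and a constant factor in the accuracy.

| Noise class | One bit | $b$ bits | No further gain once |
|---|---|---|---|
| $\mathcal F_1$ | $M$ | $M$ | $b=1$ |
| $\mathcal F_k$, $k\le M^{1/3}$ | $Mk$ | $M(\sqrt k+k2^{-b/2})$ | $2^b\ge k$ |
| $\mathcal F_\infty$ | $M^{4/3}$ | $M^{6/5}+M^{4/3}2^{-b/3}$ | $2^b\ge M^{2/5}$ |

*Remark:* One bit per sensor can waste bandwidth when the noise is unknown. Take $\mathcal G$ from Theorem 3 with $A=b=1$ and $k=\infty$. Every one-bit scheme that is $\varepsilon$-accurate on $\mathcal G$ sends at least $cM^{4/3}$ bits in total. With $b=\lceil\frac25\log_2M\rceil$, our scheme reaches the same accuracy with $M^{6/5}\operatorname{polylog}M$ bits in total.

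For log-concave noise, one bit competes even with unquantized data. By the two-point bound, any $\varepsilon/4$-accurate estimator that knows $f$ and sees $x_1,\dots,x_N$ needs $N\ge1/(4h(f,\varepsilon))$.

**Corollary 1:** Let $f\in\mathcal F_1$, $b=1$ and $\varepsilon_0\le\varepsilon\le1$. If $N\ge CL^6/h(f,\varepsilon)$, our estimator has error at most $\varepsilon$ with probability at least $1-\delta$.

*Proof:* By Theorem 2 and the monotonicity of $h$, it suffices to show $h(f,\Delta)\le9\Gamma(f,\Delta)$. Where $f(x)>0$ and $x\ge-\Delta/2$, the function $\rho(x)=1-\sqrt{f(x+\Delta)/f(x)}$ is nonnegative and nondecreasing. We have $h=2\int_{-\Delta/2}^\infty f\rho^2$ and $\Gamma\ge2\int_v^\infty f\rho^2$.

If $\int_v^\infty f\ge1/8$, then $\int_{-\Delta/2}^vf\rho^2\le\rho(v)^2\le8\int_v^\infty f\rho^2$, as required. Otherwise $f_\Delta$ gives $[-v,v]$ mass above $3/4$, while its shift gives it mass below $1/8$. Then $\Gamma\ge1/4\ge h/8$. ■

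Thus, with $\varepsilon_0=1/N$, the same one-bit scheme has error $O(L^3/\sqrt N)$ in the Gaussian example of [4] and $O(L^6/N)$ in its uniform example.

## V. Conclusion

For a bounded position parameter and sequential broadcasts, we have determined up to logarithms the worst-case price of unknown symmetric unimodal noise at every bandwidth. One bit suffices for log-concave noise. For more complicated noise, extra bits reduce the number of sensors polynomially, because they speed up the search for good quantizers. The logarithmic factors have not been optimized, and schemes in which a sensor speaks more than once are not covered.

## Appendix

### A. Proof of Proposition 1

Let $d=|\theta-\tau|\in(\Delta/4,\Delta/2]$, and define

$$\psi(t)=\frac1{2d}\int_{t-d}^{t+d}f,\qquad u(t)=\sqrt{f(\tau+t-\theta)}.$$

The function $\psi$ is nonincreasing on $[0,\infty)$ and is below $2/\Delta$. It satisfies $\psi(t)\ge f(t+d)$ for $t\ge0$, and $\psi(t)\le f(t-d)$ for $t>d$. The function $u$ is nonincreasing on $[\Delta,\infty)$, which contains the neighbors of all active cells. Accuracy therefore gives, for an active cell $[x,x+\ell_j)$,

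$$\text{steep}\Rightarrow u(x-\ell_j)-u(x+2\ell_j)\ge\eta_j,\qquad\text{not steep}\Rightarrow u(x)-u(x+\ell_j)\le5\eta_j. \tag{7}$$

**Lemma 1:** Let $S\subset[0,\infty)$ be a union of $\nu$ disjoint intervals $[\alpha_i,\alpha_i+5\ell)$ with $\ell\ge\Delta$. Suppose that $\sqrt{\psi(\alpha_i)}-\sqrt{\psi(\alpha_i+5\ell)}\ge\eta\ge0$ and $\sqrt{\psi(\alpha_i)}\in[a,2a]$ for all $i$, where $a>0$. Then $G(S)\ge\Delta\eta\sqrt{\nu/\ell}/20$.

*Proof:* Each interval has

$$P^+-P^-=2d\,[\psi(\alpha_i)-\psi(\alpha_i+5\ell)],\qquad P^-\le5\ell\psi(\alpha_i).$$

Summing gives $P^+(S)-P^-(S)\ge\nu\Delta\eta a/2$ and $P^+(S)\le24\nu\ell a^2$. Finally, $G\ge(P^+-P^-)/(2\sqrt{P^+})$. ■

*1) There is no overflow.* Suppose level $j$ overflows. For a steep cell $[x,x+\ell_j)$, the inequality $2d\le\ell_j$ gives

$$\sqrt{\psi(x-2\ell_j)}\ge u(x-\ell_j),\qquad\sqrt{\psi(x+3\ell_j)}\le u(x+2\ell_j).$$

By (7), $\sqrt\psi$ drops by at least $\eta_j$ across each enlarged interval. Its values at their left endpoints are thus nonincreasing and lie in $[\eta_j,\sqrt{2/\Delta}]$. The endpoints of this range have ratio $\sqrt{2mr_j}<2^{J+1}$. So within some run these values vary by a factor at most 2.

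That run has at least $B_j/(10(J+1))$ intervals. By Lemma 1 and (4), its gate has

$$G\ge\frac1{20\sqrt{10m(J+1)}}>4\gamma,$$

which contradicts (3).

*2) The center.* For the gate $[0,\infty)$ we have $P^+-P^-=2d\psi(0)$. Hence (3) gives

$$\psi(0)\lesssim1/(\Delta\sqrt m). \tag{8}$$

Let $a=f(4\Delta)\ge\psi(5\Delta)$. Lemma 1 for the gate $[0,5\Delta)$ gives $\sqrt{\psi(0)}-\sqrt a\lesssim(m\Delta)^{-1/2}$.

For $\ell\in\{\Delta/4,\dots,v\}$, the tested gate of length $\ell$ that contains $d$ has $P^+\ge\int_0^\ell f$ and $P^-\le\ell\psi(0)$. Therefore

$$\Big(\frac1\ell\int_0^\ell f\Big)^{1/2}\le\sqrt a+C(m\ell)^{-1/2}.$$

Given $|x|\le4\Delta$, take the largest such $\ell$ not exceeding $\max\{|x|,v\}$. Monotonicity of $f$ yields

$$0\le\sqrt{f_\Delta(x)}-\sqrt a\lesssim\big(m\max\{|x|,v\}\big)^{-1/2}.$$

The square of this difference has integral $O(b/m)$ over $[-4\Delta,4\Delta]$. The integrand defining $\Gamma$ is symmetric about $-\Delta/2$, so

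$$\Gamma(f,\Delta)\lesssim\frac bm+\int_{3\Delta}^\infty\big(\sqrt{f(x)}-\sqrt{f(x+\Delta)}\big)^2dx. \tag{9}$$

The integral is at most $\int_{2\Delta}^\infty D^2$, where $D(t)=u(t)-u(t+\Delta)\ge0$.

*3) Leaves.* Put $T=4\ell_J\in[4m\Delta,8m\Delta]$. Since $f(x)\le1/(2x)$ for $x>0$,

$$\int_T^\infty D^2\le\int_T^\infty[u(t)^2-u(t+\Delta)^2]\,dt\le\Delta u(T)^2\le1/m.$$

Call an active cell that is not steep a *leaf*. There is no overflow and $B_0=1$, so the leaves partition $[2\Delta,T)$. For a leaf $I=[x,x+\ell_j)$, put

$$o(I)=u(x)-u(x+\ell_j)\le5\eta_j,\qquad o'(I)=u(x+\ell_j)-u(x+\ell_j+\Delta).$$

On $I$ we have $D\le o+o'$, and $\int_ID\le\Delta(o+o')$. Hence

$$\int_ID^2\le2\Delta\,[o(I)^2+o'(I)^2]. \tag{10}$$

Here $o'(I)$ is at most the value of $o$ on the next leaf. For the last leaf, $\Delta o'(I)^2\le1/m$.

Fix $1\le r\le\sqrt q$, and call a leaf *short* if $2^j<r$. Short leaves have $r_j=2^j$, and all others have $r_j\ge r$. Thus

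$$\Delta\sum_{I\text{ short}}o(I)^2\lesssim\sum_{2^j<r}\frac{B_j}{mr_j}\lesssim\frac rm,\qquad o(I)\le\frac5{\sqrt{m\Delta r}}\ \text{ for other leaves}. \tag{11}$$

*4) General densities.* By (8),

$$\sum_Io(I)\le u(2\Delta)\le\sqrt{\psi(0)}\lesssim\Delta^{-1/2}m^{-1/4}.$$

Then (10) and (11) give $m\int_{2\Delta}^TD^2\lesssim r+m^{1/4}/\sqrt r$. The choice $r=\min\{\sqrt q,m^{1/6}\}$ proves the second bound in (5).

*5) Mixtures.* We may assume $k\le m$, since otherwise the second bound implies the first. Write $u^2=\sum_{i=1}^kg_i$, where the $g_i$ are the shifted, weighted components. On $[2\Delta,\infty)$ each $g_i$ is nonincreasing. By log-concavity,

$$\rho_i(t)=1-g_i(t+\Delta)/g_i(t)\in[0,1]$$

is nondecreasing, where we set $\rho_i=1$ if $g_i=0$. Put $\xi=1/(m\sqrt\Delta)$ and

$$\tilde D=\frac{\sum_i(g_i+\xi^2/k)(\rho_i+1/m)}{\sqrt{u^2+\xi^2}}.$$

We have $uD\le\sum_ig_i\rho_i\le2uD$ and $u\le\Delta^{-1/2}$. It follows that $\tilde D\le2D+3\xi$. Treating $u\ge\xi$ and $u<\xi$ separately also gives $D\le\sqrt2\tilde D+\xi$.

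The $2k+1$ functions $g_i+\xi^2/k$, $\rho_i+1/m$ and $u^2+\xi^2$ are monotone, and each varies by a factor at most $2m^3$. So $O(kJ)$ breakpoints cut $[2\Delta,T)$ into open intervals on which each varies by a factor at most 2. For $t,t'$ in one such interval, $D(t)\lesssim D(t')+\xi$.

Let $I$ be a leaf of level $j\ge1$ with no interior breakpoint. The integral of $D$ over its left half is at most $\Delta o(I)$. Averaging over $t'$ in that half gives $D\lesssim\Delta\eta_j/\ell_j+\xi$ inside $I$. By (4), the total contribution of these leaves to $\int D^2$ is

$$\lesssim\sum_jB_j\Delta^2\eta_j^2/\ell_j+\xi^2T\lesssim J/m.$$

There are $O(kJ)$ other leaves. By (10) and (11), they contribute $\lesssim(r+kJ/r)/m$. The choice $r=\min\{\sqrt q,\sqrt k\}$ proves the first bound in (5). ■

### B. Proof of Theorem 1

*(i)* Fix $\Delta\in[\varepsilon,2]$. Write $\Gamma=\Gamma(f,\Delta)>0$ and $a=f(\Delta)$, and let $\bar f\ge a$ be the average of $f$ on $[-v,v]$. Restricting the integral for $\Gamma$ to $[0,v]$ gives $v(\sqrt{\bar f}-\sqrt a)^2\le\Gamma$.

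Let $g$ equal $a$ on $[-v,v]$ and $f$ elsewhere. Then $H^2(g,f_\Delta)\le2\Gamma$. The excess $e=f-g\ge0$ has mass

$$p=2v(\bar f-a)\le2\Gamma+4\sqrt{\Gamma va}.$$

Draw $\theta$ uniformly from $[-\Delta/2,\Delta/2]$. Define the densities $g_\theta=g+e(\cdot-\theta)$ and $g_*=E_\theta g_\theta$. Adding a common nonnegative function cannot increase $H$. With the triangle inequality and the monotonicity of $h$, this gives

$$H\big(f(\cdot-\theta),g_\theta\big)\le H\big(g(\cdot-\theta),g\big)\le(1+2\sqrt2)\sqrt\Gamma.$$

So replacing $f(\cdot-\theta)$ by $g_\theta$ changes the law of the transcript by at most $4\sqrt{N\Gamma}$ in total variation. Let $P_\theta$ and $P_*$ be its laws under $g_\theta$ and $g_*$.

If $va<\Gamma$, then $p\le6\Gamma$ and $\mathrm{TV}(P_\theta,P_*)\le6N\Gamma$.

Otherwise $p^2\le36\Gamma va$. For a set $A$, let $A'=A\cap[-\Delta,\Delta]$. The quantity $\int_Ae(x-\theta)\,dx$ lies in $[0,p]$ and has mean at most $p|A'|/\Delta$. Also $g_\theta(A)\ge a|A'|$. Hence every partition $A_1,\dots,A_q$ satisfies

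$$E_\theta\sum_y\frac{(g_*(A_y)-g_\theta(A_y))^2}{g_\theta(A_y)}\le\frac{qp^2}{a\Delta}\le18\Gamma.$$

Under $P_*$ the quantizers are independent of $\theta$. The chain rule therefore gives $E_\theta\mathrm{KL}(P_*\|P_\theta)\le18N\Gamma$, and so $E_\theta\mathrm{TV}(P_\theta,P_*)\le3\sqrt{N\Gamma}$.

Under $P_*$, the event $|\hat\theta-\theta|\le\varepsilon/4$ has average probability at most $1/2$. Accuracy thus forces $1/4\le7\sqrt{N\Gamma}+6N\Gamma$, so $N\Gamma\ge c$. Take the supremum over $\Delta$.

*(ii)* Let $\rho(t)=1-\sqrt{f(t+\Delta/4)/f(t-\Delta/4)}$, with $\rho=0$ where the denominator vanishes. In each stage, also test the gates

$$S_i=\{t\ge\Delta:\ 2^{-i-1}<\rho(t)\le2^{-i}\},\qquad0\le i\le J.$$

The order of the sensor count is unchanged. Let $p_i=\int_{S_i}f(t-\Delta/4)\,dt$. If $\Delta/4<d\le\Delta/2$, then $P^+(S_i)\ge p_i$ and $P^-(S_i)\le(1-2^{-i-1})^2p_i$. Thus $G(S_i)\ge2^{-i-1}\sqrt{p_i}$.

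If measurements are accurate and no gate fires, (3) gives

$$\int_\Delta^\infty\rho(t)^2f(t-\Delta/4)\,dt\le\sum_i4^{-i}p_i+4^{-J-1}\lesssim1/m.$$

Applying this to two shifts of $\Delta/2$ bounds the integral in (9) by $C/m$. So $\Gamma(f,\Delta)\lesssim L/m$. For $\Delta\ge\varepsilon$ this is impossible when $N\ge CL^5M_f(\varepsilon)$. The induction in the proof of Theorem 2 completes the argument. ■

### C. Proof of Proposition 2

For an integer $R$ with $(R+1)\Delta\le1/K$, draw the $t_j$ independently and uniformly from

$$\mathcal T_j=\{1+(j-1)/K+i\Delta:\ 1\le i\le R\}.$$

The windows $W_j=\{x:0\le|x|-1-(j-1)/K<(R+1)\Delta\}$ are disjoint. We use two values of $R$, and the finite set in the proposition consists of the densities $f^t$ arising from either. Put

$$\lambda=N\Delta/K^2.$$

Let $P_{\theta,t}$ be the law of the transcript. For every $t$, the event $\hat\theta>\Delta/2$ has probability at most $1/4$ under $P_{0,t}$ and at least $3/4$ under $P_{\Delta,t}$.

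Parts 1–4 bound what quantized messages reveal. Part 5 gives a bound valid even for unquantized data. We need the following discrete inequality of Gagliardo–Nirenberg type.

**Lemma 2:** Every probability vector $\pi$ on $\{1,\dots,R\}$ satisfies

$$\sum_i\pi_i^2\le\frac8R+64\,\mathcal E(\pi),\qquad\mathcal E(\pi):=\sum_i\sum_{i'\ne i}\frac{(\sqrt{\pi_i}-\sqrt{\pi_{i'}})^2}{(i-i')^2}.$$

*Proof:* Entries below $8/R$ contribute at most $8/R$. Suppose $\pi_i=p\ge8/R$. At least $8/p$ indices lie within distance $8/p$ of $i$, and at most $4/p$ have mass above $p/4$. The others contribute at least $(4/p)(p/4)(p/8)^2=p^2/64$ to the inner sum. ■

*1) Information about $\theta$.* Take $R=\lfloor1/(2K\Delta)\rfloor$, so that $R\ge1/(4K\Delta)\ge\sqrt K$. For a quantizer with cells $A_1,\dots,A_q$ and a grid point $s$, define

$$\alpha_y(s)=\frac{|A_y\cap\{x:||x|-s|\le\Delta\}|}{4\Delta},\qquad\mu_{y,j}=\sum_{s\in\mathcal T_j}\alpha_y(s),$$

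$$\mu_y=\sum_j\mu_{y,j},\qquad Z_y=\sum_j\alpha_y(t_j).$$

Note that $\sum_y\alpha_y(s)=1$. Ratios with $\mu_y=0$ are read as zero.

All our densities are at least $c$ on $[-2,2]$. So $A_y$ has probability at least $c|A_y\cap[-2,2]|\ge c\Delta\mu_y$. A shift by $\Delta$ changes the staircase part of this probability by at most $\Delta Z_y/K$. The Gaussian part contributes $O(\Delta^2)$ to the $\chi^2$ divergence. Pinsker's inequality and the chain rule give

$$\frac12\le E_t\,\mathrm{KL}(P_{0,t}\|P_{\Delta,t})\lesssim N\Delta^2+\lambda\max_nX_n,\qquad X_n=E\sum_y\frac{Z_y^2}{\mu_y}. \tag{12}$$

Here $X_n$ refers to the quantizer of sensor $n$. Expectations in Parts 1–4 are under $\theta=0$.

*2) Information about the jumps.* Fix $n$. Let $\pi_j$ be the posterior of $t_j$ given the other coordinates of $t$ and the transcript before sensor $n$.

Let $t'$ result from moving $t_j$ by $i$ grid positions. This changes the height of step $j$ by at most $i\Delta/(4K)$. The region between the old and new edges meets $A_y$ in measure at most $4\Delta\min\{2i,\mu_{y,j}\}$. So for any quantizer, the divergence between the two message laws is

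$$\lesssim\frac{i^2\Delta^2}{K^2}+\frac\Delta{K^2}\sum_y\frac{\min\{2i,\mu_{y,j}\}^2}{\mu_y}.$$

Divide by $i^2$, and sum over all $j$ and all moves. We have $KR\Delta\le1$, $\sum_{i\ge1}\min\{2i,\mu\}^2/i^2\lesssim\mu$ and $\sum_j\mu_{y,j}=\mu_y$. The sum is therefore $O(q\Delta/K^2)$ for every quantizer. In the chain rule all terms are averaged under the same law $P_{0,t}$, so

$$\sum_j\sum_{t'}i^{-2}\,\mathrm{KL}(P_{0,t}\|P_{0,t'})\lesssim q\lambda.$$

With the other coordinates fixed, let $p_s$ be the law of the transcript before sensor $n$ when $t_j=s$. Bayes' rule gives

$$E\big(\sqrt{\pi_j(s)}-\sqrt{\pi_j(s')}\big)^2=H^2(p_s,p_{s'})/R\le\mathrm{KL}(p_s\|p_{s'})/R.$$

Hence $\sum_jE\,\mathcal E(\pi_j)\lesssim q\lambda$. By Lemma 2,

$$Y:=E\sum_j\sum_{s\in\mathcal T_j}\pi_j(s)^2\lesssim K/R+q\lambda. \tag{13}$$

*3) Cross terms.* Write $Z_y^2=\sum_j\alpha_y(t_j)^2+\sum_j\alpha_y(t_j)[Z_y-\alpha_y(t_j)]$, and put

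$$X'=E\sum_{y,j}\alpha_y(t_j)^2/\mu_y\le q.$$

The quantizer and $Z_y-\alpha_y(t_j)$ are determined by the variables on which $\pi_j$ conditions. In the $j$th cross term we may therefore replace the factor $\alpha_y(t_j)$ by its mean under $\pi_j$, and then bound the bracket by $Z_y$. By Cauchy–Schwarz,

$$\sum_{j,s}\pi_j(s)\alpha_y(s)\le\Big(\mu_y\sum_{j,s}\pi_j(s)^2\alpha_y(s)\Big)^{1/2}.$$

A second application, with $\sum_y\alpha_y(s)=1$, gives $X_n\le X'+\sqrt{X_nY}$. Thus $X_n\le2X'+Y$. Since $\lambda K/R\le4N\Delta^2$, (12) and (13) yield

$$1\lesssim N\Delta^2+q\lambda^2+\lambda\max_nX'. \tag{14}$$

For $q=2$ this gives $N\ge c\min\{\Delta^{-2},K^2/\Delta\}$. Inequality (12) holds also when $\hat\theta$ may depend on $t$. This proves all claims for $b=1$.

*4) Diagonal terms.* Let $q\le K$ and $p=\ln(eK)\in[1,K]$, and suppose $\lambda p\sqrt q\le1$. We show that $X'\lesssim\sqrt q$.

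Let $\tilde\pi_j$ be the posterior of $t_j$ given the other coordinates, the seed and all of $x_1,\dots,x_N$. The weights $\omega(s)=\sum_y\alpha_y(s)^2/\mu_y$ are determined by these variables. They satisfy $\omega(s)\le1$, and their sum over all grid points is at most $q$. For every $\beta>0$, therefore,

$$X'=E\sum_{j,s}\tilde\pi_j(s)\omega(s)\le\beta q+\sum_jP\{\tilde\pi_j(t_j)>\beta\}. \tag{15}$$

Fix $t$ and $j$. Put $r=\lfloor\sqrt q\rfloor\le R$, and choose $r$ points $s\in\mathcal T_j$ within distance $r\Delta$ of $t_j$. Let $\Lambda_s$ be the likelihood ratio of the full sample when $t_j$ is replaced by $s$. It is a product of $N$ independent factors $1+\zeta$ with

$$E\zeta=0,\qquad E\zeta^2\lesssim r\Delta/K^2,\qquad(1+\zeta)^{-1}\le1+C/K.$$

As $p\le K$, Taylor's theorem gives $(1+\zeta)^{-p}\le1-p\zeta+Cp^2\zeta^2$. So $E\Lambda_s^{-p}\le e^{C_1p^2\lambda r}\le e^{C_1p}$ for an absolute constant $C_1$.

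Since $\tilde\pi_j(t_j)\le1/\sum_s\Lambda_s$, convexity gives $E\,\tilde\pi_j(t_j)^p\le(e^{C_1}/r)^p$. Take $\beta=e^{C_1+1}/r$. By Markov's inequality, each probability in (15) is at most $e^{-p}\le1/K$. Thus $X'\lesssim\sqrt q$.

Now (14) becomes $1\lesssim N\Delta^2+\lambda\sqrt q$. Together with the alternative $\lambda p\sqrt q>1$, this proves

$$N\ge c\min\Big\{\Delta^{-2},\ \frac{K^2}{\Delta\sqrt q\,\ln(eK)}\Big\}\qquad\text{for }q\le K. \tag{16}$$

*5) Unquantized data.* Take $R=\lceil\sqrt K\rceil$ and suppose $\lambda R\le1$. Give the estimator a Poisson process of intensity $100Nf^t(\cdot-\theta)$. It has at least $N$ points with probability at least $0.98$. So the two laws for $\theta=0,\Delta$, averaged over $t$, are at least $0.4$ apart in total variation.

Put $a_j=1/(4Kt_j)$, $\bar a_j=Ea_j$ and

$$g_{\theta,t}(x)=\tfrac12\varphi(x)+\sum_j\bar a_j\mathbf 1\{|x-\theta|\le t_j\}.$$

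The variables $a_j-\bar a_j$ are independent, centered and $O(R\Delta/K)$. For fixed $x$ and $\theta$, at most one indicator is random. Hence

$$E_tH^2\big(f^t(\cdot-\theta),g_{\theta,t}\big)\lesssim\Delta^2+K(R\Delta/K)^2\lesssim\Delta^2.$$

For Poisson processes, $H^2$ between the laws is at most $H^2$ between the intensities. Passing to the intensity $100Ng_{\theta,t}$ thus costs $O(\sqrt{N\Delta^2})$ in total variation.

Outside the windows, $g_{\theta,t}$ does not depend on $(\theta,t)$. On $W_j$ it depends only on $\theta$ and $s=t_j$, and we write it as $g_{\theta,s}$. The averaged laws are therefore products over the windows. Let $\mathsf Q_{\theta,s}$ be the law on $W_j$, and let $\mathsf Q_\theta=E_s\mathsf Q_{\theta,s}$.

We use the second-moment method [16]. Let $s,s',s''$ be independent and uniform on $\mathcal T_j$. By convexity of $1/x$,

$$H^2(\mathsf Q_0,\mathsf Q_\Delta)\le E_{s''}\int\frac{(d\mathsf Q_\Delta-d\mathsf Q_0)^2}{d\mathsf Q_{0,s''}}. \tag{17}$$

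Put $\langle U,V\rangle=100N\int_{W_j}UV/g_{0,s''}$. The Poisson likelihood formula gives

$$\int\frac{d\mathsf Q_{\theta,s}\,d\mathsf Q_{\theta',s'}}{d\mathsf Q_{0,s''}}=\exp\langle g_{\theta,s}-g_{0,s''},\ g_{\theta',s'}-g_{0,s''}\rangle.$$

Let $U_s=g_{0,s}-g_{0,s''}$ and $V_s=g_{\Delta,s}-g_{0,s}$. The right side of (17) equals

$$E\,e^{\langle U_s,U_{s'}\rangle}\big[(e^x-1)(e^y-1)+e^{x+y}(e^z-1)\big],$$

where $x=\langle V_s,U_{s'}\rangle$, $y=\langle U_s,V_{s'}\rangle$ and $z=\langle V_s,V_{s'}\rangle$.

The functions $U_s$ and $V_s$ are bounded by $1/K$, and $|W_j|\lesssim R\Delta$. The $V_s$ have disjoint supports of measure $2\Delta$. So $|\langle U_s,U_{s'}\rangle|\lesssim\lambda R\le1$ and $|x|,|y|,|z|\lesssim\lambda$. Moreover $z=0$ unless $s=s'$, which has probability $1/R$. Thus (17) is $O(\lambda^2+\lambda/R)$, and its sum over the $K$ windows is $O(\lambda\sqrt K)$.

We conclude that $1\lesssim N\Delta^2+\lambda\sqrt K$. Together with the alternative $\lambda R>1$, this gives

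$$N\ge c\min\{\Delta^{-2},K^{3/2}/\Delta\}. \tag{18}$$

For $q>K$ we have $K/\sqrt q<\sqrt K$, so (18) implies the proposition. For $q\le K$, combine (16) and (18). ■
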